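# Optimal Subsample Sizes for Bayesian Last Layers with NTK Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a Bayesian last layer can be approximated from a uniform subsample of the training set. Calvo-Ordoñez et al. (2026) bound the resulting error for a last layer of width $r$ enriched with Neural Tangent Kernel (NTK) features. Their bound is additive, assumes a positive smallest eigenvalue, and needs at least order $r^2\log r$ points. Matrix Chernoff inequalities give relative error $\epsilon$ from $O(\mu\epsilon^{-2}\log(d/\delta))$ points, where $\mu$ is the coherence, $d$ the effective dimension and $\delta$ the failure probability. We prove a bound for the same estimator in which no dimension appears. For a given test point, we deduce that

$$(1+o(1))\,\mu\log\min\{d,\Gamma\}+O\big(\mu\epsilon^{-2}\log(1/\delta)\big)$$

points suffice, where $\Gamma$ is a ratio of prior to posterior variance. Both terms are necessary for every procedure that reads only part of the data, and the leading constant is exact. We also analyze the variant that refits the NTK projection on the subsample, and show that it can require order $r^2$ points.

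## 1 Introduction

An uncertainty estimate for a neural network is of practical use only if it costs little more than a prediction. Bayesian last layers (BLLs) achieve this by running Bayesian linear regression on the final hidden representation (Snoek et al., 2015). The Rich-BLL method of Calvo-Ordoñez et al. (2026), cited below as CO26, also accounts for earlier layers. It projects their NTK features onto the last-layer features, and it saves computation by forming the posterior from $k$ of the $N$ training points.

How large must $k$ be? CO26 expect $O(r)$ points to be enough, but their subsampling guarantee, Theorem 3.5 of that paper, applies only when $k\gtrsim r^2\log r$. The polynomial part of this gap is closed by known matrix Chernoff inequalities (Tropp, 2012; 2015). These approximate the whole posterior precision matrix, so they pay a logarithm of the dimension.

A predictive variance, however, can be accurate even when the subsample misses many feature directions. We analyze this regime and determine the optimal subsample size (Table 1).

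**Table 1.** Sufficient subsample sizes for one predictive variance, up to constants. The parameters are defined in Section 2. The smallest admissible $\mu$ satisfies $d\le\mu\le\kappa\le\kappa_0$. The first two rows hold for all test points at once, and the last two for any given test point.

| Analysis | Error | Subsample size |
|---|---|---|
| CO26 | additive, $\epsilon K^2$ | $\kappa_0^2\,\epsilon^{-2}\log(r/\delta)$ |
| Matrix Chernoff | relative, $\epsilon$ | $\mu\,\epsilon^{-2}\log(d/\delta)$ |
| Theorem 3.2 | relative, $\epsilon$ | $\mu\log\min\{d,\Gamma\}+\mu\,\epsilon^{-2}\log(1/\delta)$ |
| Theorem 3.4 (smoothed) | relative, $\epsilon$ | $\kappa\,\epsilon^{-2}\log(1/\delta)$ |

We make four contributions.

- We prove a relative, dimension-free bound on the subsampled posterior covariance. It holds for every fixed training set, with no eigenvalue assumption.
- We derive the required subsample size and prove matching lower bounds, which also cover adaptive procedures.
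- We show that a small diagonal correction makes $O(r)$ points sufficient for well-conditioned features, with no logarithmic factor in $r$.
- We bound the error when the projection is refitted on the same subsample, a case that the theorem of CO26 does not cover.

## 2 Preliminaries

Let $\phi^p(x)=(\phi^m(x),\phi^r(x))\in\mathbb R^{m+r}$ be the parameter gradient of a trained network, where $\phi^r$ is the last-layer part. Rich-BLL fits $\phi^m\approx A\phi^r$ by least squares, sets $B=\binom{A}{I_r}$, and factors $B^\top B=LL^\top$. Its features are $\phi(x)=L^\top\phi^r(x)$. We write $\phi_i=\phi(\mathbf x_i)$ for the training features and assume $\|\phi_i\|_2\le K$.

Let $\sigma^2$ be the noise variance, $\lambda=\sigma^2/N$, and $U$ a uniformly random $k$-element subset of $\{1,\dots,N\}$. Put

$$\Sigma=\frac1N\sum_{i=1}^N\phi_i\phi_i^\top,\quad \hat\Sigma_k=\frac1k\sum_{i\in U}\phi_i\phi_i^\top,\quad V=\lambda(\Sigma+\lambda I)^{-1},\quad V_k=\lambda(\hat\Sigma_k+\lambda I)^{-1}.$$

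For a nonzero matrix $\Phi'\in\mathbb R^{N'\times r}$ of test features, the full and subsampled predictive covariances are

$$S^B=\Phi'V\Phi'^\top,\qquad S^{B,k}=\Phi'V_k\Phi'^\top .$$

Unless stated otherwise, only $U$ is random. The network and $L$ may therefore depend on the training data in any way.

**Parameters.** A *coherence bound* is a number $\mu$ such that

$$\phi_i\phi_i^\top+\lambda I\preceq\mu(\Sigma+\lambda I)\quad\text{for all }i.\tag{1}$$

With $\gamma=\lambda_{\min}(\Sigma)\ge0$, define

$$d=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big],\qquad \Gamma=\frac{K^2}{\lambda\mu},\qquad \kappa=\frac{K^2+\lambda}{\gamma+\lambda},\qquad \kappa_0=\frac{K^2}{\gamma}.$$

Every coherence bound satisfies $\mu\ge\max\{1,d\}$, and $\mu=\kappa$ is always admissible. Also $\kappa_0\ge\max\{\kappa,r\}$. If $s_{\max}$ is the largest posterior variance at a training point, the smallest admissible $\mu$ satisfies $s_{\max}\le\lambda\mu\le s_{\max}+\lambda$. Thus $\Gamma\le K^2/s_{\max}$ measures how far the data shrink the largest variance.

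We write $\pm E\preceq P$ for $-P\preceq E\preceq P$. The symbol $\|\cdot\|$ stands for either the spectral norm $\|\cdot\|_2$ or the nuclear norm $\|\cdot\|_*$, and

$$q=\operatorname{tr}S^B/\|S^B\|.$$

Then $q\le\min\{N',r\}$, and $q=1$ for a single test point or for the nuclear norm. Throughout, $\delta\in(0,1)$, and $C,c$ are positive absolute constants.

**Existing guarantees.** CO26 take i.i.d. inputs and a fixed feature map bounded by $K$, with $\gamma>0$ computed from the population second moment. For $k\ge\frac83(8\kappa_0)^2\log(4r/\delta)$, they prove that with probability $1-\delta$ every test batch satisfies

$$\|S^{B,k}-S^B\|_2\le 2N'K^2\kappa_0\sqrt{\frac{8\log(4r/\delta)}{3k}}.\tag{2}$$

The strongest earlier guarantee we know under (1) comes from matrix concentration with intrinsic dimension (Tropp, 2015; Minsker, 2017; see also Niu et al., 2025, Lemma 2.7). It gives $\pm(V_k-V)\preceq\epsilon V$ with probability $1-\delta$ when

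$$k\ge C\mu\epsilon^{-2}\log\big((2+d)/\delta\big).\tag{3}$$

## 3 Methodology

We first split the subsampling error into a small multiple of $V$ and a remainder with small expectation. We then convert this into subsample sizes and show that they are optimal. The last subsection treats a refitted projection.

### 3.1 A Dimension-Free Bound for the Posterior Covariance

Below the size (3), $V_k$ can be far from $V$ in some directions. Those directions are random, and our main theorem limits their expected effect on any fixed direction.

**Theorem 3.1.** *Assume (1). Let $\epsilon\in(0,1]$ and $n:=k/\mu\ge8/\epsilon^2$. There is a matrix $Q\succeq0$, determined by the subsample, such that*

$$\pm(V_k-V)\preceq\epsilon V+Q\quad\text{always},\qquad \mathbb EQ\preceq\beta V,\tag{4}$$

*where*

$$\beta=7\epsilon\,e^{-\epsilon^2n/8}+21\,\Gamma n^2e^{-n}.\tag{5}$$

*The same holds if $\hat\Sigma_k$ is formed from $k$ i.i.d. feature vectors, $\Sigma$ is their population second moment, and the assumptions hold almost surely.*

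Appendix A.2 contains the proof. It uses a Chernoff bound for the expected matrix exponential itself, with no trace. It also reserves $\lceil\mu\rceil$ sample points, in the analysis only, to cover the directions that the other points miss.

To apply the theorem, note that $\pm E\preceq P$ implies $\|E\|\le\|P\|$ in both norms, as one sees by evaluating on the eigenvectors of $E$. Markov's inequality for $\operatorname{tr}(\Phi'Q\Phi'^\top)$ then shows that, for any fixed test batch, with probability at least $1-\delta$,

$$\|S^{B,k}-S^B\|\le(\epsilon+q\beta/\delta)\,\|S^B\|.\tag{6}$$

### 3.2 Choosing the Subsample Size

The second term of (5) becomes small once $k$ exceeds roughly $\mu\log\Gamma$. When $d<\Gamma$, a further argument replaces $\Gamma$ by $d$.

**Theorem 3.2.** *Assume (1), fix a test batch, and let $\epsilon\in(0,1]$ and $h=\log(e+\min\{d,\Gamma\})$. If*

$$k\ge\mu\Big(h+C\log h+\frac{C}{\epsilon^2}\log\frac{2q}{\delta}\Big),$$

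*then $\|S^{B,k}-S^B\|\le\epsilon\|S^B\|$ with probability at least $1-\delta$.*

See Appendix A.3 for the proof. Compared with (3), the factor $\log d$ no longer multiplies $\epsilon^{-2}$, and it disappears when $\Gamma\le d$. In the nuclear norm, the size is also independent of the number of test points. Taking $\Phi'=V^{-1/2}$ in the spectral norm gives $q=r$ and recovers a guarantee for all test points at once.

For a direct comparison with (2), we specialize to the setting of CO26.

**Corollary 3.3.** *Let the inputs be i.i.d., let the feature map be fixed and bounded by $K$, and compute $\gamma\ge0$ and $\kappa$ from the population second moment. Let $\ell=\log(14/\delta)$ and $N\ge k\ge8\kappa\ell$. For any fixed $N'$ test points, with probability at least $1-\delta$,*

$$\|S^{B,k}-S^B\|_*\le N'K^2\left(\frac{9\lambda}{\gamma+\lambda}\sqrt{\frac{\kappa\ell}{k}}+e^{-k/(2\kappa)}\right).$$

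*With $\ell=\log(14r/\delta)$ instead, the bound holds for all test batches simultaneously.*

Up to constants, the simultaneous version improves (2) by a factor of at least $\sqrt{\kappa_0}\ge\sqrt r$, under a weaker condition on $k$. The factor $\lambda/(\gamma+\lambda)$ is also present in the alternative bound of CO26 (their Theorem A.4), which again requires $k\gtrsim\kappa_0^2\log(r/\delta)$.

The term $\mu h$ in Theorem 3.2 arises because a missed direction keeps its full prior variance. A remedy in the spirit of add-one smoothing is to give every direction one pseudo-observation. Let $\tilde S^{B,k}$ be $S^{B,k}$ with $\hat\Sigma_k$ replaced by $\hat\Sigma_k+(K^2/k)I$.

**Theorem 3.4.** *Assume (1), fix a test batch, and let $\ell=\log(7q/\delta)$ and $k\ge8\mu\ell$. With probability at least $1-\delta$,*

$$\|\tilde S^{B,k}-S^B\|\le\Big(9\sqrt{\mu\ell/k}+\kappa/k\Big)\|S^B\|.$$

Both statements are proved in Appendix A.4. The smoothed estimator needs no knowledge of $\mu$ or $\gamma$. When $\kappa=O(r)$, it estimates a predictive variance from $O(r\epsilon^{-2}\log(2/\delta))$ points, for every $N$ and $\sigma$.

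### 3.3 Lower Bounds

Fix $N,K,\sigma$, numbers $d\le\mu$, and an integer $q\ge1$. Consider all instances, in any dimension, with features bounded by $K$, coherence bound $\mu$, effective dimension at most $d$, and at most $q$ test points.

A *$k$-query procedure* knows these parameters and the test features. It reads $k$ training feature vectors, possibly adaptively and at random, and returns $\hat S$. We call it *accurate* if, on every instance, $\|\hat S-S^B\|_2\le\epsilon\|S^B\|_2$ with probability at least $1-\delta$.

**Theorem 3.5.** *Every accurate $k$-query procedure obeys the following bounds.*

*(a) Suppose $\Gamma\ge1$, $\mu\ge8q$, $d\ge q+1$, $\epsilon\le1/24$, $\delta\le1/16$ and $N\ge C\mu\epsilon^{-2}\log(q/\delta)$. Then*

$$k\ge c\mu\epsilon^{-2}\log(q/\delta).$$

*This holds even if accuracy is required only on instances with $\kappa\le\mu$.*

*(b) Let $D=\min\{d,\Gamma\}$, $\epsilon\le1/2$ and $\delta\le1/3$. For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, if $D\ge C_\alpha$ and $N\ge C_\alpha\mu\log D$, then*

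$$k\ge(1-\alpha)\mu\log D.$$

We prove this in Appendix A.5. Where both parts apply, Theorem 3.2 is optimal up to an absolute constant. For one test point and fixed $\epsilon,\delta$ as in (b), the optimal size is $(1+o(1))\mu\log D$ as $D\to\infty$ and $N/(\mu\log D)\to\infty$. The unmodified estimator of CO26 attains it. Part (a) also shows that Theorem 3.4 is optimal in terms of $\kappa$.

### 3.4 Refitting the Feature Transformation

So far, as in (2), the transformation $L$ has not depended on the subsample. The regression experiments of CO26 use one subsample both to fit $A$ and to form the posterior. Write $S^{\rm refit}$ for the resulting variance. The quantities $S^B$, $\phi$ and $\kappa_0$ still refer to the full-data fit.

**Theorem 3.6.** *Suppose $\gamma>0$ and also $\|\phi^p(\mathbf x_i)\|_2\le K$ for all $i$. Let $\ell=\log(10/\delta)$ and $k\ge C\kappa_0r\ell$. For any fixed test point, with probability at least $1-\delta$, the refit is well defined and*

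$$1-C\sqrt{\frac{\kappa_0\ell}{k}}-C\frac{\kappa_0r\ell}{k}\ \le\ \frac{S^{\rm refit}}{S^B}\ \le\ 1+C\sqrt{\frac{\kappa_0\ell}{k}}.$$

The argument is given in Appendix A.6. The bound does not involve the number $m$ of hidden parameters. Section 4.2 shows that the extra factor $r$ in the subsample size cannot be avoided by this estimator.

## 4 Examples

We report no numerical experiments. Two designs that can be solved by hand illustrate the bounds. The vectors $u_j$ are standard basis vectors.

### 4.1 Unseen Classes

Draw the features independently and uniformly from $Ku_1,\dots,Ku_r$. Then $\mu=r$ is admissible and $V=I/(1+\Gamma)$. Class $j$ is missed with probability $(1-1/r)^k\approx e^{-n}$, and in that case $(V_k)_{jj}=1$.

For fixed $n$ and $\Gamma>\epsilon$, the spectral approximation $V_k\preceq(1+\epsilon)V$ therefore fails with probability tending to one as $r\to\infty$. The bound (6) for a given test point does not deteriorate with $r$. Moreover, every $Q$ satisfying the first inequality of (4) has

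$$\mathbb EQ_{jj}\ge(\Gamma-\epsilon)(1-1/r)^kV_{jj},$$

so the factor $\Gamma e^{-n}$ in (5) is necessary.

### 4.2 Loss of the NTK Correction

CO26 suggest that $O(r)$ points also suffice to fit the transformation. This can fail even for well-conditioned features.

Take $m=1$ and $r$ classes of even size $N/r$. In class $j$, let $\phi^r=u_j$ and $\phi^m=\mathbf 1\{j=1\}+\xi$, where $\xi=1$ on half of the class and $\xi=-1$ on the other half. Set $\sigma^2=N/r$, so that the prior and the data have comparable weight. With $K^2=5$ we have $\kappa_0=5r$.

**Proposition 4.1.** *At a test point with $\phi^r=u_1$, the plain BLL variance is $1/2$ and $S^B=2/3$. Suppose $r\to\infty$ with $k\le N/2$, $k/(r\log r)\to\infty$ and $k/r^2\to0$. Then $S^{\rm refit}\to1/2$ in probability.*

The calculation is in Appendix A.7. In this range, refitting loses the entire NTK correction at the test point.

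## 5 Related Work

**Last-layer and subnetwork uncertainty.** The estimator studied here is due to CO26. Wilson et al. (2026) compare last-layer and full linearizations, and Raha et al. (2026) study the variance lost by subnetwork Laplace approximations. These works concern the choice of parameters, while we subsample the data. Since Theorem 3.1 is dimension-free, it also applies to the full NTK features.

**Row sampling and inverse matrices.** Guarantees based on coherence or leverage are standard (Ipsen and Wentworth, 2014; El Alaoui and Mahoney, 2015). Cohen et al. (2015) obtain overestimates of leverage scores from small uniform samples. Batson et al. (2012) avoid the dimensional logarithm by reading all rows, and Oliveira (2016) avoids it in the lower tail under a fourth-moment condition. Niu et al. (2025) study the bias of the inverse on a high-probability event, with at least order $\mu\log d$ samples. Chang and Kuchibhotla (2026) construct debiased estimators of precision-matrix functionals under moment assumptions.

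The closest dimension-free result is due to Mourtada and Rosasco (2022). They bound an expected trace of the regularized inverse within a factor $1+K^2/(\lambda k)$, which is $1+\Gamma/n$ in our notation. Lemma A.3(b) is a matrix form of their bound. Theorem 3.1 reduces the required $n$ from order $\Gamma$ to order $\log\Gamma$.

**Matrix moment inequalities.** Boedihardjo (2015) showed that scalar summands maximize the expected trace moments of sums of bounded positive semidefinite matrices. Lemma A.1 gives such a comparison without the trace. Bounding noncommutative moments term by term in operator norm follows Buchholz (2001). Reserving a few independent samples is the sprinkling method of random graph theory (Ajtai et al., 1982). Our lower bounds use the standard reduction to hypothesis testing.

## 6 Conclusion

Uniform subsampling attains the optimal worst-case sample size for the predictive variance of a Bayesian last layer with a given feature map. The gain over matrix Chernoff bounds applies to test points chosen independently of the subsample, and Section 4.1 shows that this restriction is needed. Refitting the NTK projection can be much more expensive. We leave open whether a different estimator of the projection can work with $o(r^2)$ gradients.

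## A Proofs

Functions of a symmetric matrix are defined spectrally, so $f\le g$ on its spectrum implies $f(Y)\preceq g(Y)$. We write $M=\Sigma+\lambda I$.

### A.1 Matrix Concentration Bound and Auxiliary Lemmas

**Lemma A.1.** *Let $X_1,\dots,X_k$ be independent symmetric matrices with $0\preceq X_i\preceq I$ and $\mathbb EX_i=\pi I$. For every real $\theta$,*

$$\mathbb E\exp\Big(\theta\sum_iX_i\Big)\preceq(1-\pi+\pi e^\theta)^kI\preceq e^{k\pi(e^\theta-1)}I.$$

*Proof.* Realize the matrices on a product probability space, and let them act by multiplication on the Hilbert space of square-integrable $\mathbb R^r$-valued functions. Let $P_i$ be the orthogonal projection that integrates out the $i$th coordinate. It commutes with $P_j$ and $X_j$ for $j\ne i$. In the operator norm of this space,

$$\|X_i\|_{\rm op}\le1,\qquad\|P_iX_iP_i\|_{\rm op}=\pi,\qquad\|P_iX_i\|_{\rm op}^2=\|X_iP_i\|_{\rm op}^2=\|P_iX_i^2P_i\|_{\rm op}\le\pi.$$

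View a unit vector $v\in\mathbb R^r$ as a constant function. Then

$$v^\top\mathbb E[X_{i_1}\cdots X_{i_t}]v=\langle v,X_{i_1}\cdots X_{i_t}v\rangle .$$

Since $P_iv=v$, we may insert $P_i$ at both ends of the product for every index $i$ that occurs. Commute the left copy inward until it immediately precedes the first $X_i$. Commute the right copy inward until it immediately follows the last $X_i$.

An index that occurs once now contributes the factor $P_iX_iP_i$. A repeated index contributes $P_iX_i$, $X_iP_i$, and possibly further factors $X_i$. In either case the product of the norms of its factors is at most $\pi$. Hence

$$v^\top\mathbb E[X_{i_1}\cdots X_{i_t}]v\le\pi^{|\{i_1,\dots,i_t\}|}=\mathbb E[b_{i_1}\cdots b_{i_t}],$$

where the $b_i$ are independent Bernoulli$(\pi)$ variables. Summing the exponential series proves the first inequality for $\theta\ge0$. For $\theta<0$, apply this case to the matrices $I-X_i$ with parameter $-\theta$, and multiply by $e^{k\theta}$. The second inequality is $1+x\le e^x$. ∎

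The next lemma is the coupling behind Hoeffding's (1963) comparison of sampling schemes; see also Gross and Nesme (2010).

**Lemma A.2.** *Given a list of $N$ matrices, let $G$ be the average of $k$ entries drawn with replacement, and $G_U$ the average over $U$. There is a coupling with $\mathbb E[G\mid U]=G_U$. In particular, $\mathbb Ef(G_U)\le\mathbb Ef(G)$ for convex $f$.*

*Proof.* Draw $k$ independent uniform indices, and complete their set of values uniformly at random to a set $U$ of size $k$. By symmetry, $U$ is uniform, and given $U$ each drawn index is uniform on $U$. ∎

**Lemma A.3.** *(a) For $Y,Z\succ0$ and vectors $a,b$,*

$$(a+b)^\top(Y+Z)^{-1}(a+b)\le a^\top Y^{-1}a+b^\top Z^{-1}b.$$

*(b) If $\hat\Sigma$ is formed from $j$ i.i.d. features bounded by $K$ with second moment $\Sigma$, then*

$$\mathbb E(\hat\Sigma+\lambda I)^{-1}\preceq\Big(1+\frac{K^2}{\lambda j}\Big)M^{-1}.$$

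*Proof.* (a) The left side is the maximum over $z$ of $(2a^\top z-z^\top Yz)+(2b^\top z-z^\top Zz)$. Maximize the two brackets separately.

(b) With $E=\hat\Sigma-\Sigma$,

$$(M+E)^{-1}=M^{-1}-M^{-1}EM^{-1}+M^{-1}E(M+E)^{-1}EM^{-1}.$$

Now use $\mathbb EE=0$, $(M+E)^{-1}\preceq I/\lambda$, and $\mathbb EE^2\preceq(K^2/j)\Sigma\preceq(K^2/j)M$. ∎

### A.2 Proof of Theorem 3.1

**Proposition A.4.** *Let $X$ be a random matrix with $0\prec X\preceq\mu I$ and $\mathbb EX=I$. Suppose that the average $\bar X$ of $\lceil\mu\rceil$ independent copies satisfies $\mathbb E\bar X^{-1}\preceq(1+\Gamma)I$ for some $\Gamma\ge0$. Let $G$ be the average of $k$ independent copies or, when $X$ is uniform on a finite list, of $k$ entries drawn without replacement.*

*If $\epsilon\in(0,1]$ and $n=k/\mu\ge8/\epsilon^2$, there is $Q\succeq0$ with $\pm(G^{-1}-I)\preceq\epsilon I+Q$ and $\mathbb EQ\preceq\beta I$, where $\beta$ is given by (5).*

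*Proof.* We begin with independent copies.

*Step 1: construction of $Q$.* Let $j=\lceil\mu\rceil\le2\mu$, and write $nG=Y+Z$ with

$$Y=\frac1\mu\sum_{i\le k-j}X_i,\qquad Z=\frac1\mu\sum_{i>k-j}X_i .$$

These matrices are independent, and $\mathbb EZ^{-1}\preceq(1+\Gamma)I$ because $j\ge\mu$. Let $\Pi=\mathbf 1\{Y<1\}$ be the spectral projection of $Y$ onto eigenvalues below one. Lemma A.3(a), with $a=(I-\Pi)v$ and $b=\Pi v$ for arbitrary $v$, gives

$$G^{-1}\preceq nY^{-1}(I-\Pi)+n\Pi Z^{-1}\Pi .$$

Put $y_0=n/(1+\epsilon)\ge n/2$. For $y\ge1$,

$$\frac ny\le1+\epsilon+\frac8n(y_0-y)_++n\mathbf 1\{y<n/4\}.$$

This is immediate for $y\ge y_0$ and for $y<n/4$. In between, it follows from $n/y-n/y_0=n(y_0-y)/(yy_0)$ and $yy_0\ge n^2/8$.

Define $Q=Q_1+Q_2+Q_3+Q_4$ by

$$Q_1=\tfrac8n(y_0I-Y)_+,\quad Q_2=(G-(1+\epsilon)I)_+,\quad Q_3=n\mathbf 1\{Y<n/4\},\quad Q_4=n\Pi Z^{-1}\Pi .$$

Then

$$(1-\epsilon)I-Q\preceq2I-G\preceq G^{-1}\preceq(1+\epsilon)I+Q.\tag{7}$$

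*Step 2: the expectation of $Q$.* For $\theta\ge0$, Lemma A.1 gives

$$\mathbb Ee^{-\theta Y}\preceq e^{-(n-2)(1-e^{-\theta})}I,\qquad \mathbb Ee^{\theta nG}\preceq e^{n(e^\theta-1)}I.\tag{8}$$

Set $\omega=\epsilon e^{-\epsilon^2n/8}$.

For $Q_1$ and $Q_2$, use $x_+\le e^{\theta x}/(e\theta)$ with $\theta=\log(1+\epsilon)\ge\epsilon\log2$. Let $\eta=\epsilon/(1+\epsilon)\in[\epsilon/2,1/2]$. Then

$$\theta y_0-(n-2)\eta=2\eta-n\big[\eta+(1-\eta)\log(1-\eta)\big]\le1-n\eta^2/2\le1-n\epsilon^2/8 .$$

Also $(1+\epsilon)\theta-\epsilon\ge\epsilon^2/3$. Since $8/n\le\epsilon^2$, (8) yields

$$\mathbb EQ_1\preceq\frac8{n\theta}e^{-n\epsilon^2/8}I\preceq1.5\,\omega I,\qquad \mathbb EQ_2\preceq\frac1{en\theta}e^{-n\epsilon^2/3}I\preceq0.1\,\omega I .$$

Next use $\mathbf 1\{y<t\}\le e^{\theta(t-y)}$. The choices $(t,\theta)=(n/4,\log4)$ and $(t,\theta)=(1,\log n)$ give

$$\mathbb EQ_3\preceq ne^{3/2-2n/5}I,\qquad\mathbb E\Pi\preceq e^3ne^{-n}I .$$

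Because $\Pi$ is independent of $Z$ and $\Pi^2=\Pi$,

$$\mathbb EQ_4\preceq n(1+\Gamma)\,\mathbb E\Pi\preceq(1+\Gamma)e^3n^2e^{-n}I.$$

Finally, $\omega\ge\sqrt{8/n}\,e^{-n/8}$. The ratios of $ne^{3/2-2n/5}$ and $e^3n^2e^{-n}$ to this lower bound decrease for $n\ge8$. At $n=8$ they equal $8e^{-0.7}<4$ and $64e^{-4}<1.2$. Therefore

$$\mathbb EQ\preceq(6.8\,\omega+e^3\Gamma n^2e^{-n})I\preceq\beta I.$$

*Step 3: sampling without replacement.* Use the coupling of Lemma A.2. The inequality $x^{-1}\ge2-x$ and operator convexity of the inverse give

$$\mathbb E[2I-G\mid U]\preceq G_U^{-1}\preceq\mathbb E[G^{-1}\mid U].$$

By (7), the claim holds for $G_U$ with the remainder $\mathbb E[Q\mid U]$. ∎

*Proof of Theorem 3.1.* Let $\phi$ be a uniformly chosen training feature, or a draw from the population in the i.i.d. version. Take

$$X=M^{-1/2}(\phi\phi^\top+\lambda I)M^{-1/2}.\tag{9}$$

Condition (1) and Lemma A.3(b) verify the hypotheses of Proposition A.4 with $\Gamma=K^2/(\lambda\mu)$. We have $V_k=\lambda M^{-1/2}G^{-1}M^{-1/2}$ and $V=\lambda M^{-1}$. Conjugating by $\sqrt\lambda M^{-1/2}$ gives (4). ∎

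### A.3 Proof of Theorem 3.2

Let $G$ be the subsample average of the matrices (9). The next lemma follows the intrinsic-dimension argument of Minsker (2017).

**Lemma A.5.** *For $n\ge8$, $\ \mathbb P(\lambda_{\min}(G)<1/n)\le2e\,d\,n\,e^{-n}$.*

*Proof.* Put $\psi=M^{-1/2}\phi$ and $T=\mathbb E\psi\psi^\top$. Then $\|\psi\|_2^2\le\mu$, $0\preceq T\preceq I$ and $\operatorname{tr}T=d$. Let $\theta=\log n$ and

$$F=\theta n(I-G)=\theta nT-\frac\theta\mu\sum_{i\in U}\psi_i\psi_i^\top .$$

With $f(x)=e^x-1-x\ge0$, the quantity $\operatorname{tr}f(F)$ is convex in $G$. By Lemma A.2, it suffices to bound its expectation for independent draws.

For independent symmetric matrices $A_i$, Tropp (2012, Lemma 3.4) states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_i A_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{A_i}\Big).$$

Convexity of the scalar exponential gives $\mathbb Ee^{-\theta\psi\psi^\top/\mu}\preceq I-(1-e^{-\theta})T/\mu$. Using $\log x\le x-1$, we get $\mathbb E\operatorname{tr}e^F\le\operatorname{tr}e^{bT}$ with $b=n\theta-n+1$. Since $\mathbb EF=0$,

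$$\mathbb E\operatorname{tr}f(F)\le\operatorname{tr}(e^{bT}-I)\le de^b.$$

If $\lambda_{\min}(G)<1/n$, then $\lambda_{\max}(F)>\theta(n-1)\ge2$, so $\operatorname{tr}f(F)\ge e^{\theta(n-1)}/2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2.* Write $n=h+u$. Since $h\ge1$, we have $n\le h(1+u)$. For $C\ge8$ and an absolute constant $C_0$,

$$e^hn^4e^{-n}\le h^4(1+u)^4e^{-u}\le C_0h^4e^{-u/2}\le C_0\Big(\frac\delta{2q}\Big)^{C/(2\epsilon^2)} .$$

So, for $C$ large enough,

$$21e^hn^4e^{-n}\le\frac{\epsilon\delta}{8q},\qquad\frac{\epsilon^2n}{128}\ge\log\frac{14q}\delta.\tag{10}$$

Consider (6) with $\epsilon/4$ and $\delta/2$ in place of $\epsilon$ and $\delta$. By (10), it gives relative error at most $3\epsilon/4$ whenever the parameter $\Gamma$ in (5) is at most $e^hn^2$. This proves the theorem when $\Gamma\le d$.

If $d<\Gamma$, apply Proposition A.4 to $X'=(1-n^{-2})X+n^{-2}I$. Since $X'\succeq n^{-2}I$, the hypothesis holds with $n^2$ in place of $\Gamma$. Let $G'$ be the subsample average of $X'$, and put

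$$W=\sqrt\lambda M^{-1/2}\Phi'^\top,\qquad S'=W^\top G'^{-1}W.$$

As above, $\|S'-S^B\|\le\frac34\epsilon\|S^B\|$ with probability at least $1-\delta/2$.

By Lemma A.5 and (10), $G\succeq I/n$ with probability at least $1-\delta/2$. On this event,

$$(1-n^{-2})G\preceq G'\preceq(1+1/n)G,\qquad\text{so}\qquad\pm(G^{-1}-G'^{-1})\preceq G'^{-1}/n .$$

Since $S^{B,k}=W^\top G^{-1}W$, on both events we have $\|S^{B,k}-S'\|\le2\|S^B\|/n\le\frac14\epsilon\|S^B\|$. The triangle inequality finishes the proof. ∎

### A.4 Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* Take $\mu=\kappa$, $n=k/\kappa$, $\epsilon=\sqrt{8\ell/n}$ and $\rho=\lambda/(\gamma+\lambda)$. Then $\rho\Gamma\le1$, and the population version of $V$ is at most $\rho I$.

Both the subsample and the full sample are i.i.d., and $\beta$ decreases in $n\ge8$. Applying the i.i.d. version of Theorem 3.1 to each gives

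$$\pm(V_k-V_N)\preceq2\epsilon\rho I+Q,\qquad Q\succeq0,\qquad\mathbb EQ\preceq2\beta\rho I ,$$

where $V_N$ is computed from all $N$ points.

For a fixed batch, apply Markov's inequality to $\operatorname{tr}(\Phi'Q\Phi'^\top)$. For all batches at once, bound this trace by $N'K^2\operatorname{tr}Q$ and apply Markov's inequality to $\operatorname{tr}Q$. With the respective value of $\ell$, both give

$$\frac{\|S^{B,k}-S^B\|_*}{N'K^2}\le\rho\Big(2\epsilon+\frac{\beta e^\ell}7\Big)\le3\rho\epsilon+3n^2e^{-7n/8}.$$

The last term is at most $e^{-n/2}$ because $n\ge8\log14>21$. Also $3\sqrt8<9$. ∎

*Proof of Theorem 3.4.* Let $\lambda'=\lambda+K^2/k$. Condition (1) remains true for $\lambda'$ because $\mu\ge1$, and the corresponding $\Gamma$ is at most $n=k/\mu$. Since $(K^2/k)I\preceq(\kappa/k)M$,

$$(1-\kappa/k)V\preceq\lambda(\Sigma+\lambda'I)^{-1}\preceq V.$$

Apply Theorem 3.1 with $\lambda'$ and $\epsilon=\sqrt{8\ell/n}$, and multiply by $\lambda/\lambda'$. This gives

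$$\pm\big(\lambda(\hat\Sigma_k+\lambda'I)^{-1}-V\big)\preceq(\epsilon+\kappa/k)V+Q,\qquad\mathbb EQ\preceq(7\epsilon e^{-\ell}+21n^3e^{-n})V.$$

As in (6), the relative error is at most $2\epsilon+\kappa/k+3n^3e^{-7n/8}$ with probability at least $1-\delta$. Since $n\ge8\log7>15$, the last term is at most $\sqrt{8/n}\le\epsilon$. ∎

### A.5 Proof of Theorem 3.5

We use training features of the form $Ku_j$. If class $j$ has empirical frequency $f_j$, then $V$ is diagonal with

$$V_{jj}=1/(1+\Gamma\mu f_j).$$

Condition (1) holds whenever every nonzero frequency is at least $1/\mu$.

We draw the $N$ classes independently from a distribution $P$. A procedure may be assumed to read $k$ distinct indices. However it chooses them, it sees $k$ independent draws from $P$.

*Part (a).* Use classes $0,\dots,q$ and test features $Ku_1,\dots,Ku_q$. Put $\pi=2/\mu$ and $a=24\epsilon\le1$. Let $P_0$ give mass $\pi$ to each of $1,\dots,q$ and the rest to class $0$. Obtain $P_j$ by moving mass $a\pi$ from class $0$ to class $j$. Class $0$ always has mass at least $1/2$.

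By the scalar Chernoff bound and the assumption on $N$, all frequencies are within a factor $1\pm a/8$ of their means with probability at least $1-\delta$. On this event every $f_i\ge1/\mu$, so $\kappa\le\mu$ and the instance is admissible. Among classes $1,\dots,q$, an unchanged class has frequency at most $\pi(1+a/4)$, and an enlarged class has frequency at least $\pi(1+3a/4)$.

We have $S^B_{ii}=\lambda/(f_i+\lambda/K^2)$ and $\lambda/K^2\le\pi/2$. Hence $\|S^B\|_2\le8\lambda/(7\pi)$, and the diagonal entries of the two kinds of class are separated by a fixed interval of length at least

$$\frac{\lambda\pi a/2}{(7\pi/4)(9\pi/4)}>\frac{3\lambda\epsilon}\pi>2\epsilon\|S^B\|_2 .$$

Let $\mathcal A_j$ be the event that $j$ is the only index for which $\hat S_{jj}$ lies below the midpoint of this interval. Under $P_j$, this event has probability at least $1-2\delta$. The events are disjoint, and under $P_0$ their union has probability at most $2\delta$. So some $\mathcal A_j$ has probability at most $2\delta/q$ under $P_0$. The data processing inequality gives

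$$k\,\mathrm{KL}(P_j\|P_0)\ge(1-2\delta)\log\frac q{2\delta}-\log2\ge\frac{13}{32}\log\frac q\delta .$$

On the other hand, $\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)\le a^2\pi+2a^2\pi^2\le4a^2/\mu$. This proves (a).

*Part (b).* Let $J=\lfloor D/4\rfloor$ and $\pi=(1+\alpha)/\mu$. Let $P_0$ give mass $\pi$ to each of $1,\dots,J$ and mass $\pi_0=1-J\pi\ge1/2$ to class $0$. Obtain $P_j$ by moving all the mass of class $j$ to class $0$.

For $C_\alpha$ large, every class of positive mass has frequency at least $1/\mu$ with probability at least $0.99$. The instance is then admissible, since its dimension is $J+1\le d$.

Use the single test feature $KJ^{-1/2}\sum_{j=1}^Ju_j$. On the above event, $S^B\le K^2/\Gamma\le K^2/(4J)$ under $P_0$, while $S^B\ge K^2/J$ under each $P_j$. Estimates with relative error $1/2$ separate these cases. Thus the total variation distance between $P_0^k$ and $\bar P=J^{-1}\sum_jP_j^k$ is at least $1-2(1/3+0.01)>0.3$.

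For $i,j\ge1$, direct calculation gives

$$\sum_x\frac{P_i(x)P_j(x)}{P_0(x)}=1+\frac{\pi^2}{\pi_0}+\pi\mathbf 1\{i=j\}.$$

Raising this to the power $k$ and averaging over $i,j$ yields

$$1+\chi^2(\bar P\|P_0^k)\le e^{2k\pi^2}\big(1+e^{k\pi}/J\big).$$

If $k<(1-\alpha)\mu\log D$, then $k\pi\le(1-\alpha^2)\log D$. Since $\pi\le2/D$, the right side is at most $e^{4(\log D)/D}(1+D^{1-\alpha^2}/J)$, which tends to one as $D\to\infty$. Total variation is at most $\frac12\sqrt{\chi^2}$, so this is a contradiction for $D\ge C_\alpha$. ∎

### A.6 Proof of Theorem 3.6

*Step 1: change of coordinates.* Let $\psi=\Sigma^{-1/2}\phi$ and $H=BL^{-\top}\Sigma^{1/2}$. Then $B\phi^r=H\psi$, $H^\top H=\Sigma$ and $\|\psi_i\|_2^2\le\kappa_0$. The residuals $\zeta_i=\phi^p(\mathbf x_i)-H\psi_i$ have norm at most $2K$. The normal equations give $\sum_{i=1}^N\zeta_i\psi_i^\top=0$. Put

$$G=\frac1k\sum_{i\in U}\psi_i\psi_i^\top=I+\Delta,\qquad R=\frac1k\sum_{i\in U}\zeta_i\psi_i^\top.$$

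When $G$ is invertible, the refitted map is $\hat H=H+RG^{-1}$. It has full column rank, because the refitted $B$ contains an identity block. With $v=\psi(x')$,

$$S^B=v^\top(I/\lambda+\Sigma^{-1})^{-1}v,\qquad S^{\rm refit}=v^\top\big(G/\lambda+(\hat H^\top\hat H)^{-1}\big)^{-1}v .$$

Rescale $v$ so that $S^B=1$. Define the deterministic vectors

$$w=(I/\lambda+\Sigma^{-1})^{-1}v,\qquad a=w/\lambda,\qquad b=\Sigma^{-1}w,\qquad z=Hb.$$

Then $v=a+b$, $H^\top z=w$, and $1=v^\top w=\lambda\|a\|_2^2+\|z\|_2^2$. Since $\Sigma\succeq\gamma I$,

$$\|a\|_2\le\lambda^{-1/2},\qquad\|b\|_2\le\gamma^{-1/2},\qquad\|z\|_2\le\min\{1,\sqrt{\lambda/\gamma}\}.\tag{11}$$

*Step 2: concentration.* For independent centered vectors $\xi_i$ in a Hilbert space with norm $|\cdot|$, and $\theta>0$, Pinelis and Sakhanenko (1986) prove

$$\mathbb E\cosh\Big(\theta\Big|\sum_i\xi_i\Big|\Big)\le\prod_i\mathbb E\big(e^{\theta|\xi_i|}-\theta|\xi_i|\big).$$

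Suppose $|\xi_i|\le u$ and $\mathbb E|\xi_i|^2\le\tau^2$. The usual Bernstein calculation then bounds the norm of the average by $\tau\sqrt{2\ell/k}+2u\ell/(3k)$, with probability at least $1-2e^{-\ell}$. The function on the left is convex in the sum, so Lemma A.2 extends this to sampling without replacement.

We apply the bound five times, using the Frobenius norm for matrices:

| Average | $\tau^2$ | $u$ |
|---|---|---|
| $\Delta y$, for $y=a,b$ | $\kappa_0\lVert y\rVert_2^2$ | $\kappa_0\lVert y\rVert_2$ |
| $\Delta$ | $\kappa_0r$ | $2\kappa_0$ |
| $Rb$ | $4K^2\lVert b\rVert_2^2$ | $2K\sqrt{\kappa_0}\lVert b\rVert_2$ |
| $R$ | $4K^2r$ | $2K\sqrt{\kappa_0}$ |

Let $t=\sqrt{\kappa_0\ell/k}$. With probability at least $1-\delta$, and with absolute implied constants,

$$\|\Delta y\|_2\lesssim t\|y\|_2\ \ (y=a,b),\quad\|\Delta\|_2\lesssim t\sqrt r,\quad\|Rb\|_2\lesssim t,\quad\|R\|_2\lesssim t\sqrt{\gamma r}.\tag{12}$$

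The assumption on $k$ ensures $t\sqrt r\le1$ and $G\succeq I/2$ on this event.

*Step 3: upper bound.* Lemma A.3(a) gives

$$S^{\rm refit}\le\lambda a^\top G^{-1}a+\|\hat Hb\|_2^2 .$$

We have $G^{-1}=I-G^{-1}\Delta$ and $\hat Hb=z+Rb-RG^{-1}\Delta b$. By (11) and (12), the first term is at most $\lambda\|a\|_2^2+O(t)$, and $\|\hat Hb-z\|_2\lesssim t+t^2\sqrt r\lesssim t$. Thus $S^{\rm refit}\le1+O(t)$.

*Step 4: lower bound.* Put $\hat w=\hat H^\top z=w+G^{-1}R^\top z$. Then $\hat w^\top(\hat H^\top\hat H)^{-1}\hat w\le\|z\|_2^2$. The variational formula for an inverse quadratic form gives

$$\begin{aligned}S^{\rm refit}&\ge2v^\top\hat w-\hat w^\top G\hat w/\lambda-\|z\|_2^2\\&=1-\lambda a^\top\Delta a+2z^\top Rb-2z^\top RG^{-1}\Delta(a+b)-z^\top RG^{-1}R^\top z/\lambda .\end{aligned}$$

By (11), $(\|a\|_2+\|b\|_2)\|z\|_2\le2/\sqrt\gamma$ and $\|z\|_2^2/\lambda\le1/\gamma$. By (12), the four error terms are therefore $O(t)$, $O(t)$, $O(t^2\sqrt r)$ and $O(t^2r)$. ∎

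### A.7 Proof of Proposition 4.1

The full-data fit is $A=u_1^\top$, and the likelihood precision in the coordinates $\phi^r$ is $I$. For any vector $a$, the Sherman–Morrison formula gives

$$u_1^\top\big(I+(I+aa^\top)^{-1}\big)^{-1}u_1=\frac12+\frac{a_1^2}{4+2\|a\|_2^2}.\tag{13}$$

The choices $a=0$ and $a=u_1$ give the stated values $1/2$ and $2/3$.

Since $k/(r\log r)\to\infty$, the scalar Chernoff bound shows that, with probability tending to one, all class counts satisfy $k_j=(1+o(1))k/r$. The subsampled likelihood precision is then $I+o(1)$ in spectral norm. So $S^{\rm refit}$ equals $1+o(1)$ times (13) at $a=u_1+\bar\xi$, where $\bar\xi_j$ is the mean sampled sign in class $j$.

Given such counts, the $\bar\xi_j$ are independent. For large $r$,

$$\mathbb E\bar\xi_j^2=\frac1{k_j}\cdot\frac{N/r-k_j}{N/r-1}\ge\frac r{3k},\qquad\mathbb E\bar\xi_j^4\le\frac3{k_j^2}.$$

The first bound uses $k\le N/2$, and the second uses Lemma A.2. Chebyshev's inequality gives $\|\bar\xi\|_2^2\ge r^2/(6k)\to\infty$ with probability $1-O(1/r)$. Since $|a_1|\le2$, the expression (13) tends to $1/2$. ∎
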